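# Point Identification of Heterogeneous Treatment Effects under Sample Selection when the Direction of Selection Varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under conditional monotonicity, a treatment may raise the probability of observing the outcome at some covariate values and lower it at others. The conditional effect on always-takers is then known only up to Lee bounds. We show that the change of direction can point identify this effect, with no excluded variable and no model for the dependence between outcomes and selection. Suppose that outcomes are bounded, that $d\ge3$ covariates have a positive density on a product of intervals, and that the effect has interactions of order at most $k$. Suppose also that both directions occur whenever any $k$ covariates are held fixed. If $k\le d-2$, the effect function is point identified for generic smooth selection probabilities. The threshold $d-2$ is sharp.

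For experiments, we give a confidence interval for subgroup effects that is valid with or without point identification, given bounds on the smoothness of the effect and on the first-stage error. Under the identification conditions and a uniform first-stage error of $O(n^{-1/3})$, its length for a fixed interior subgroup is $O_P(n^{-1/3})$ if $k<d/2$, and $O_P(n^{-1/3+a})$ for every $a>0$ otherwise. A lower bound shows that the exponent $1/3$ is optimal when the difference in selection probabilities has a bounded density.

## 1 Introduction

In this paper, we ask when a heterogeneous causal effect is point identified if the treatment affects whether the outcome is observed and no instrument is available. The target is the conditional average effect $\theta(x)$ on *always-takers*, the units that are observed under both treatment and control.

Heiler (2022) develops estimation and inference for bounds on such effects under the *conditional monotonicity* assumption of Semenova (2025). That assumption lets the sign of
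$$\Delta(x)=P(S=1\mid D=1,X=x)-P(S=1\mid D=0,X=x)$$
vary with the covariates, where $D$ is the treatment and $S$ indicates an observed outcome. Heiler stresses that the width of the bounds is itself heterogeneous. In his application, the two estimated directions of selection make up about 65% and 35% of the sample. His theory, however, requires $\Delta$ to be bounded away from zero.

We study what this margin condition removes. A continuous $\Delta$ that takes both signs on a connected support must vanish somewhere, and on the *crossing set* $\{\Delta=0\}$ the bounds coincide. This set typically has probability zero. We show that it can nevertheless determine the effect for the whole population.

The restriction we add concerns only the interactions in the effect. We assume that $\theta$ is a sum of unknown functions, each of at most $k$ of the $d$ covariates. Every covariate may enter selection, outcomes and the effect. The outcome level and the dependence between outcomes and selection may vary freely with $x$. For bounded outcomes, continuous covariates with a positive density on a product of intervals, and smooth $\Delta$, we obtain three results.

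1. **Identification.** Let $1\le k\le d-2$, and suppose $\Delta$ takes both signs whenever $k$ covariates are held fixed. Then $\theta$ is point identified under a curvature condition on the crossing set (Theorem 3.1). The condition involves only the selection probabilities and holds generically (Theorem 3.2). The effect need not be continuous.

2. **Sharpness.** Suppose the effect is not too close to its Lee bounds. Then the margin condition always precludes point identification. So do interactions of order $d-1$, if $\Delta$ crosses zero once and at a linear rate along some covariate (Theorem 3.3).

3. **Inference.** Given known treatment propensities, a bound on the smoothness of $\theta$ and a bound on the first-stage error, a convex program yields an interval with finite-sample coverage. Under the identification conditions and an accurate first stage, its length for an interior subgroup $B$ is of order at most $(nP(B))^{-1/3}$ when $k<d/2$. For a fixed subgroup and every $k\le d-2$, the exponent $1/3$ is attained up to an arbitrarily small loss (Theorem 4.2). It cannot be improved if $P(|\Delta(X)|\le t)=O(t)$ (Theorem 4.3).

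The idea is that a function with few interactions has too few degrees of freedom to vanish on a generic surface. In fact, its slope *across* the surface can be computed from its values *along* the surface. Integrating this identity by parts turns smooth weighted averages of the effect into weighted averages over the crossing set, where there is no selection bias.

Section 2 reviews related work. Section 3 presents the model, the identification results and the interval. Section 4 gives rates, and Section 5 concludes. The appendices contain the proofs.

## 2 Methodological Literature

Trimming bounds for always-takers are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2025) extends them to conditional monotonicity, and Heiler (2022) to heterogeneous effects. Heiler, Kaufmann and Veliyev (2024) allow for covariate values at which treatment does not affect selection and study the resulting irregularity of the bounds. Ji, Lei and Spector (2023) give covariate-assisted confidence bounds that are robust to misspecification. These papers do inference on bounds. We use the crossing set to close the bounds at covariate values far from it.

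Classical point identification uses distributional assumptions (Heckman, 1979), excluded variables (Das, Newey and Vella, 2003) or limits at infinity (Chamberlain, 1986). Without these, Honoré and Hu (2020) obtain bounds in the linear model. The closest point identification results are those of Escanciano, Jacho-Chávez and Lewbel (2016), Pan and Zhang (2024) and Kim and Lee (2025). Like ours, they exploit nonlinearity of the selection probability. They identify a finite-dimensional coefficient and require selection to act through the selection probability. We identify a function and impose no such index condition. The assumptions are not nested, since we need a change of direction. For outcomes truncated by death, Wang, Zhou and Richardson (2017) use a restriction that links outcomes across principal strata. We restrict the always-taker stratum only.

The fact that a direct effect is visible where a first stage vanishes is known from the instrumental variables literature; see van Kippersluis and Rietveld (2018) and D'Haultfœuille, Hoderlein and Sasaki (2024). Our question is how much effect heterogeneity can be recovered from that set.

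The identification proof borrows several classical ideas. For three additive components, our curvature is essentially the Blaschke curvature of a planar web, and Theorem 3.4 adapts the rank bound for three-webs (Pereira and Pirio, 2015). The same geometry underlies Debreu's (1960) work on additive utility. Counting Taylor coefficients to rule out superpositions goes back to Hilbert's thirteenth problem and Ostrowski (1920). Inverting a generic linear system by a differential operator is in the spirit of Gromov (1986, Section 2.3.8). The stability proof uses marginal integration (Linton and Nielsen, 1995).

Our parameter is identified from a thin set in the sense of Khan and Tamer (2010). Chen and Gao (2025) derive minimax rates for integrals over submanifolds, which equal $n^{-1/3}$ for a Lipschitz regression on a hypersurface. Our target is an average over a set of positive probability, so we must first show that it can be moved to the surface with controlled weights. The interval combines bias-aware inference (Armstrong and Kolesár, 2018) with kernel balancing (Kallus, 2020).

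## 3 Methodology

### 3.1 Model and Identification Assumptions

We observe $n$ independent copies of $(X,D,S,SY)$, where $D$ is binary, $S=S(D)$ and $Y=Y(D)$. The covariates take values in $\mathcal X\subseteq\mathbb R^d$, a product of open intervals that may be unbounded. Write
$$e(x)=P(D=1\mid X=x),\qquad s_t(x)=P(S=1\mid D=t,X=x),$$
and let $\Delta=s_1-s_0$, $s_\wedge=\min(s_0,s_1)$ and $\bar s(x)=P(S=1\mid X=x)$.

**Assumption 3.1 (Assignment and Overlap).** $(Y(0),Y(1),S(0),S(1))$ is independent of $D$ given $X$, and $Y(0),Y(1)\in[0,1]$. There are constants $\underline e,\underline s>0$ with $\underline e\le e\le1-\underline e$ and $s_\wedge\ge\underline s$.

**Assumption 3.2 (Conditional Monotonicity).** Given $X=x$, either $S(1)\ge S(0)$ almost surely or $S(1)\le S(0)$ almost surely.

**Assumption 3.3 (Continuous Covariates).** $X$ has a density $p_X$ that is bounded above and away from zero on compact subsets of $\mathcal X$. The function $\Delta$ is infinitely differentiable.

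The effect function and the effect for a subgroup $B\subseteq\mathcal X$ with $P(B):=P(X\in B)>0$ are
$$\theta(x)=E[Y(1)-Y(0)\mid S(0)=S(1)=1,X=x],\qquad \theta_B=\frac{E[\mathbb 1_B(X)s_\wedge(X)\theta(X)]}{E[\mathbb 1_B(X)s_\wedge(X)]}.$$
If $\theta$ is identified, so are all $\theta_B$, the overall always-taker effect, and the low-dimensional effect curves of Heiler (2022).

For $A\subseteq[d]=\{1,\dots,d\}$, let $x_A$ be the corresponding subvector. Define
$$V_k=\Big\{\sum_{|A|\le k}f_A(x_A):\ f_A\text{ bounded and Borel on }\mathbb R^A\Big\}.$$

**Assumption 3.4 (Interaction Order).** $\theta$ agrees almost everywhere with an element of $V_k$.

The case $k=1$ is an additive effect, and $k=d$ is no restriction. The *identified set* $\Theta_k$ consists of the effect functions of all models that satisfy Assumptions 3.1, 3.2 and 3.4 and generate the observed distribution. We do not distinguish functions that agree almost everywhere.

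The link between $\theta$ and the data is a single inequality. Let
$$T=Y\Big(\frac{D}{e(X)}-\frac{1-D}{1-e(X)}\Big),\qquad\tau(x)=E[T\mid X=x,S=1].$$
Always-takers have share $s_\wedge(x)$, and units observed in only one arm have share $|\Delta(x)|$. Hence $|\bar s\tau-s_\wedge\theta|\le|\Delta|$. Since $0\le\bar s-s_\wedge\le|\Delta|$ and $|\theta|\le1$,
$$|\tau(x)-\theta(x)|\le 2|\Delta(x)|/\underline s\quad\text{almost everywhere.}\tag{3.1}$$

### 3.2 Point Identification

We first illustrate the argument for $d=3$ and $k=1$. Let $F=f_1(x_1)+f_2(x_2)+f_3(x_3)$ be the difference between two smooth candidates for $\theta$. Write the crossing set locally as $x_3=g(x_1,x_2)$ and put $u=F(x_1,x_2,g)$. Subscripts on $g$ and $u$ denote derivatives. Suppose $g_1g_2\ne0$. Then
$$\frac{u_{12}}{g_1g_2}=f_3''(g)+\frac{g_{12}}{g_1g_2}f_3'(g).$$
The operator $\mathcal D=g_2\partial_1-g_1\partial_2$ annihilates every function of $g$, so
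$$\mathcal D\Big(\frac{u_{12}}{g_1g_2}\Big)=f_3'(g)\;\mathcal D\Big(\frac{g_{12}}{g_1g_2}\Big).\tag{3.2}$$
By (3.1), $u=0$. If the curvature $\mathcal D(g_{12}/(g_1g_2))$ is nonzero, then $f_3'=0$ along the crossing set, and hence $f_1'=f_2'=0$ there too.

Appendix A.2 extends (3.2) to all $1\le k\le d-2$. It constructs a nonzero polynomial $K$ in the partial derivatives of $\Delta$ of orders $1$ to $r$, where $K$ and $r$ depend only on $(d,k)$. For $k=1$, the condition $K\ne0$ says that no first derivative of $\Delta$ vanishes and that the curvature in (3.2), computed in the first three covariates, is nonzero.

Call $x\in\mathcal X$ a *regular crossing* if $\Delta(x)=0$ and $K\ne0$ at $x$. A *$k$-cell* is a nonempty set $\{x\in\mathcal X:x_A=z\}$ with $|A|=k$.

**Assumption 3.5 (Crossing).** Every $k$-cell contains a regular crossing.

**Theorem 3.1 (Point Identification).** *Let $1\le k\le d-2$. Under Assumptions 3.1–3.5, $\Theta_k=\{\theta\}$.*

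For example, take $\mathcal X=(-1,1)^3$, $s_0=1/2$ and
$$10\,\Delta(x)=x_1+x_2+x_3+x_1(x_1+x_2)/10.$$
This function changes sign in every 1-cell, its first derivatives are positive, and the curvature equals $-2/(10+2x_1+x_2)^2$. Every additive effect is therefore point identified in this design, however selection depends on the outcomes.

The next result shows that, generically, a change of sign is all that Assumption 3.5 requires.

**Theorem 3.2 (Genericity).** *Let $1\le k\le d-2$, and let $\Delta_0$ and $w>0$ be smooth functions on $\mathcal X$. For Lebesgue-almost every polynomial $\gamma$ of degree less than $(k+1)(r+1)$, the function $\Delta=\Delta_0+w\gamma$ has a regular crossing in every $k$-cell in which it takes both signs.*

Theorem 3.1 can also be applied conditionally on further covariates of any type. It then suffices to have three continuous covariates that satisfy the assumptions conditionally and do not interact with one another in the effect. They may interact freely with all remaining covariates.

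### 3.3 Limits of Identification

Let $\theta_L(x)\le\theta_U(x)$ be the conditional Lee bounds. They arise from the arm with the higher response rate, by classifying the lowest or the highest fraction $s_\wedge/\max(s_0,s_1)$ of its respondents as always-takers. We call $\theta$ *interior* if, for some $c>0$,
$$\theta_L+c|\Delta|\le\theta\le\theta_U-c|\Delta|\quad\text{almost everywhere.}$$
This excludes identification that arises only because $\theta$ touches its bounds. It holds, for example, if the potential outcomes are fair coin flips that are independent of selection and covariates.

**Theorem 3.3 (Non-identification).** *Let Assumptions 3.1–3.4 hold with $k\ge1$, and let $\theta$ be interior.*

*(i) If $|\Delta|$ is bounded away from zero on a nonempty set $\{x\in\mathcal X:x_A\in O\}$ with $|A|\le k$ and $O$ open, then $\Theta_k\ne\{\theta\}$.*

*(ii) Suppose that for some $j$, some Borel $g$ and some $c>0$,*
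$$|\Delta(x)|\ge c\min\{1,|x_j-g(x_{-j})|\}.\tag{3.3}$$
*Then $\theta$ is not point identified in any linear space that contains $\theta$, the bounded Borel functions of $x_j$, and those of $x_{-j}$.*

*(iii) If $\mathcal X$ is bounded and $|\Delta|\ge|\ell|$ for a nonconstant affine function $\ell$, then $\Theta_k\ne\{\theta\}$.*

Part (i) covers the margin condition. It also explains why crossings are needed in all $k$-cells.

Part (ii) shows that the threshold is sharp. On $\mathcal X=\mathbb R^d$, take $s_0=1/2$ and
$$\Delta(x)=\tfrac14\tanh(x_1+\dots+x_d)+e^{-|x|^2}\gamma(x).$$
For small $\gamma$, all first derivatives of $\Delta$ exceed a positive constant where $|\sum_jx_j|\le1$. Elsewhere $\Delta$ has the sign of $\sum_jx_j$ and is bounded away from zero. So (3.3) holds for every $j$. By Theorem 3.2, Assumption 3.5 holds with $k=d-2$ for almost every such $\gamma$.

In these designs, consider any model $\theta=\sum_{A\in\mathcal A}f_A(x_A)$ in which every covariate appears. An interior effect is then point identified **if and only if** every $A\in\mathcal A$ omits at least two covariates.

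Part (iii) covers logit and probit selection with linear indices whose slopes differ between arms. For additive effects, the failure is limited to one dimension.

**Theorem 3.4 (Additive Effects without Curvature).** *Let $d\ge3$ and let Assumptions 3.1–3.4 hold with $k=1$. Suppose every 1-cell contains a zero of $\Delta$ at which no first derivative of $\Delta$ vanishes. Then $\Theta_1$ is contained in a line.*

When both Theorem 3.4 and the condition in (iii) apply, the effect is identified up to a multiple of $\ell$.

### 3.4 Estimation and Inference

The procedure does not estimate the curvature of the crossing set. It looks for signed weights on respondents with small $|\Delta|$ that reproduce the covariate distribution of the always-takers in $B$.

Let $\hat s_0,\hat s_1$ be first-stage estimates with error at most $\delta_n$ on a set $\mathcal X_n\supseteq B$, and define $\hat\Delta$ and $\hat s_\wedge$ from them. Let $\kappa$ be a kernel whose reproducing kernel Hilbert space $\mathcal H$ contains $\theta$ with norm at most $\Lambda$. Put
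$$N_B=\sum_i\mathbb 1_B(X_i),\qquad v_i=\frac{\mathbb 1_B(X_i)\hat s_\wedge(X_i)}{\sum_j\mathbb 1_B(X_j)\hat s_\wedge(X_j)},\qquad c_\alpha=\sqrt{2\log(4/\alpha)}.$$
Consider weights $w\in\mathbb R^n$ with $w_i=0$ unless $S_i=1$ and $X_i\in\mathcal X_n$. Let $\hat w$ be the smallest-norm minimizer of the convex function
$$J(w)=\frac{c_\alpha}{\underline e}\|w\|_2+\frac2{\underline s}\sum_i|w_i|\big(|\hat\Delta(X_i)|+2\delta_n\big)+\Lambda\Big\|\sum_i(w_i-v_i)\kappa(X_i,\cdot)\Big\|_{\mathcal H}.$$
The three terms bound sampling noise, selection bias and covariate imbalance. The estimator is $\hat\theta_B=\sum_{i:S_i=1}\hat w_iT_i$, and the interval is
$$CI_B=\Big[\hat\theta_B\pm\Big(J(\hat w)+\frac{c_\alpha N_B^{-1/2}+2\delta_n}{\underline s}\Big)\Big]\cap[-1,1].$$
If $N_B=0$, set $CI_B=[-1,1]$.

## 4 Large Sample Theory

### 4.1 Assumptions and Stability

For inference we use three further conditions.

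- **A.1 (Design).** The function $e$ and the constants $\underline e,\underline s$ are known.
- **A.2 (Effect class).** The kernel $\kappa$ is continuous with $\kappa(x,x)\le1$. Its space satisfies $\mathcal H\subseteq V_k$, and $\|\theta\|_{\mathcal H}\le\Lambda$ for a known $\Lambda$.
- **A.3 (First stage).** The estimates $\hat s_0,\hat s_1$ take values in $[\underline s,1]$ and come from an independent sample. For known $\delta_n$ and $\mathcal X_n$, the bound $\max_t\sup_{\mathcal X_n}|\hat s_t-s_t|\le\delta_n$ holds with probability at least $1-\varepsilon_n$, where $\varepsilon_n\to0$.

A natural choice in A.2 is an average of a constant kernel and Matérn kernels in the subvectors $x_A$ with $|A|=k$.

Identity (3.2) differentiates three times, which suggests that extrapolation from the crossing set is badly ill-posed. The next theorem shows that it is not. A *box* is a compact product of nondegenerate intervals contained in $\mathcal X$. By an *interior subgroup* we mean a Borel subset of a box with positive probability.

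**Theorem 4.1 (Stable Weights).** *Let $1\le k\le d-2$, let Assumptions 3.3 and 3.5 hold, and fix a box $Q$ and $a>0$. There are constants $c,h_0>0$ and a box $Q'$ with the following property. For every $h\in(0,h_0]$ and every bounded probability density $\varphi$ on $Q$, there is a function $\omega$ that vanishes outside $\{x\in Q':|\Delta(x)|\le ch\}$ and satisfies:*

*(i) If $k<d/2$, then $\int F\omega=\int F\varphi$ for all $F\in V_k$, and*
$$\|\omega\|_1\le c,\qquad\|\omega\|_2\le ch^{-1/2}\|\varphi\|_2.$$

*(ii) If $k\ge d/2$, then $|\int F(\omega-\varphi)|\le ch\|\varphi\|_2\sup_{\mathcal X}|F|$ for all $F\in V_k$, and*
$$\|\omega\|_1\le ch^{-a}\|\varphi\|_2,\qquad\|\omega\|_2\le ch^{-1/2-a}\|\varphi\|_2.$$

Part (i) also gives robustness to small violations of Assumption 3.4. Suppose that $k<d/2$ and that two observationally equivalent effects are each uniformly within $\epsilon$ of $V_k$. By (3.1), the difference $F$ of their approximants satisfies $|F|\le2\epsilon+4|\Delta|/\underline s$. Letting $h\to0$ gives $|\int F\varphi|\le2c\epsilon$ for all $\varphi$. The two effects therefore differ by at most $(2c+2)\epsilon$ almost everywhere on $Q$.

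### 4.2 Coverage and Length

**Theorem 4.2 (Inference).** *Let Assumptions 3.1, 3.2 and A.1–A.3 hold.*

*(i) For every $n$ and every subgroup $B\subseteq\mathcal X_n$,*
$$P(\theta_B\in CI_B)\ge1-\alpha-\varepsilon_n.$$

*Suppose in addition that Assumptions 3.3 and 3.5 hold with $1\le k\le d-2$, and that every box lies in $\mathcal X_n$ for large $n$. Fix a box $Q$.*

*(ii) If $k<d/2$, there is a constant $c$ such that, for large $n$ and all subgroups $B\subseteq Q$,*
$$E|CI_B|\le c\big\{(nP(B))^{-1/3}+\delta_n\big\}+2\varepsilon_n.$$

*(iii) If $k\ge d/2$, then for every subgroup $B\subseteq Q$ and every $a>0$ there is a constant $c$ such that, for large $n$,*
$$E|CI_B|\le c\,n^{a}\big(n^{-1/3}+\delta_n\big)+2\varepsilon_n.$$

*The constants depend on the distribution of $(X,D,S)$, on $\Lambda$ and on $\alpha$, but not otherwise on the distribution of the outcomes.*

Coverage does not require a crossing or a margin, so Assumption 3.5 need not be tested first. Apart from the constants, the dimension enters the bound in (ii) only through the first-stage error.

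### 4.3 Optimality

**Theorem 4.3 (Lower Bound).** *Fix $\alpha<1/2$ and a distribution of $(X,D,S)$ that satisfies the overlap conditions in Assumption 3.1. Let $\beta\in\mathcal H$ satisfy $0\le\beta\le1$, $\beta=1$ on $B$, and*
$$P\big(\beta(X)>0,\ |\Delta(X)|\le t\big)\le c_0P(B)\,t\quad\text{for all }t>0.$$
*Suppose an interval covers $\theta_B$ with probability at least $1-\alpha$ in every model with this distribution of $(X,D,S)$ that satisfies Assumptions 3.1, 3.2 and A.2. When the potential outcomes are independent fair coin flips, its expected length is at least*
$$c\,\min\big\{(nP(B))^{-1/3},\ \Lambda/\|\beta\|_{\mathcal H},\ 1\big\},$$
*where $c>0$ depends only on $\alpha$ and $c_0$.*

For a fixed subgroup, take $\beta\equiv1$. If $\mathcal H$ contains the constants and $P(|\Delta(X)|\le t)=O(t)$, no valid interval shrinks faster than $n^{-1/3}$. This holds even when the selection probabilities are known. For shrinking subgroups, a bump function $\beta$ satisfying the conditions shows that the dependence on $P(B)$ in Theorem 4.2(ii) is also optimal, as long as the first term in the minimum is the smallest.

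## 5 Concluding Remarks

Conditional monotonicity was introduced to make bounds more credible. When both directions of selection occur, it can also yield point identification. Under a generic crossing condition, it is enough that no term of the effect involves more than $d-2$ of the continuous covariates.

The results have limitations. The crossing condition becomes more demanding as $k$ grows, and it cannot hold with only discrete covariates. The constants are not uniform over designs, and intervals can be wide when the crossing set is nearly flat. We have not studied finite-sample length by simulation. It remains open whether the factor $n^a$ can be removed for $k\ge d/2$, whether the dependence on $\delta_n$ is optimal, and what the rate is for subgroups that reach the boundary of the support.

## Appendix A Identification

### A.1 Preliminaries

We write $\lesssim$ for inequality up to a constant that does not depend on the functions being estimated, on small parameters, or on $n$. The *$A$-marginal* of a signed measure is its image under $x\mapsto x_A$.

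For $C\subseteq[d]$, let $V_k^C$ consist of the sums $\sum f_A$ over $A\supseteq C$ with $|A|\le k$. Thus $V_k^\emptyset=V_k$, and $V_k^C=\{0\}$ if $|C|>k$. These spaces are invariant under translation. Define
$$\mathcal N_k=\{F\in V_k:\ |F|\le c|\Delta|\text{ a.e. on }\mathcal X\text{ for some }c\}.$$
Since $\tau$ is identified, (3.1) gives $\Theta_k\subseteq\theta+\mathcal N_k$.

### A.2 Construction of $K$

**Lemma A.1.** *Let $1\le k'\le d'-2$. For every large $r$ there are polynomials $P\not\equiv0$ and $P_\alpha$, $|\alpha|\le r$, in the derivatives of $g$ of orders $1$ to $r$, with the following property. Let $g$ be a smooth function of $d'-1$ variables. Let $F$ be a sum of smooth functions, each of at most $k'$ of $d'$ variables. Then $u(y)=F(y,g(y))$ satisfies*
$$P\cdot(\partial_{d'}F)(y,g(y))=\sum_{|\alpha|\le r}P_\alpha\,\partial^\alpha u(y).$$

*Proof.* By translation it suffices to consider $y=0$ and $g(0)=0$. Let $\mathcal E$ be the space of polynomials of degree at most $r$ in $d'$ variables whose monomials each involve at most $k'$ variables. Let $\mathcal G$ be the space of polynomials of degree at most $r$ in $d'-1$ variables that vanish at $0$. Then
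$$\dim\mathcal E=\sum_{i\le k'}\binom{d'}i\binom ri=O(r^{d'-2}),\qquad\dim\mathcal G=\binom{r+d'-1}{d'-1}-1.$$
So $\dim\mathcal E<\dim\mathcal G$ for large $r$.

For $g\in\mathcal G$, let $H_g$ be the matrix of the linear map that sends $F\in\mathcal E$ to $(\partial^\alpha u(0))_{|\alpha|\le r}$. Its entries are polynomials in $g$. Let $\lambda(F)=\partial_{d'}F(0)$.

Suppose $H_gF=0$ and $\lambda(F)\ne0$. By the implicit function theorem, $g$ is the degree-$r$ Taylor polynomial of the solution of $F(y,\cdot)=0$ through the origin. This polynomial depends smoothly on $F$. All such $g$ therefore lie in a smooth image of a manifold of dimension less than $\dim\mathcal G$, which is a null set. For every other $g$ we have $\ker H_g\subseteq\ker\lambda$, so $\lambda$ lies in the row space of $H_g$.

Let $P$ be a minor of $H_g$ of the largest size that does not vanish identically in $g$. Where $P\ne0$, the rows used by this minor span the row space. Cramer's rule then gives polynomials $P_\alpha$ such that
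$$P(g)\lambda=\sum_\alpha P_\alpha(g)\,\mathrm{row}_\alpha(H_g)$$
for almost every $g$. Both sides are polynomial in $g$, so the identity holds for every $g$. Apply it to the Taylor polynomials of $F$ and $g$. ∎

At a point where no first derivative of $\Delta$ vanishes, the level set of $\Delta$ is locally a graph $x_j=g^j(x_{-j})$ for each $j$. The derivatives of $g^j$ are polynomials in those of $\Delta$, divided by powers of $\partial_j\Delta$. Collect the following factors.

- If $k=1$, take the curvature in (3.2) for $g=g^3$, and let $r=3$.
- If $k\ge2$, take one factor for each $C$ with $|C|<k$ and each $j\notin C$. It is the polynomial $P$ of Lemma A.1 for $(d',k')=(d-|C|,k-|C|)$, evaluated at $g^j$ with $x_C$ held fixed. Use one large $r$ throughout.
- If $k\ge d/2$, also take, for all distinct $i,i',j,j'$, the factor
$$g^i_j\,g^i_{i'j'}-g^i_{j'}\,g^i_{i'j}.\tag{A.1}$$

Each factor is a nonzero rational function of the derivatives of $\Delta$, because $\Delta=x_j-g(x_{-j})$ realizes any $g$. Define $K$ as their product times a power of $\prod_j\partial_j\Delta$. Choose the power so large that $K$ is a polynomial divisible by $\prod_j\partial_j\Delta$.

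Let $M$ be the set of regular crossings. It is a smooth hypersurface. For $|C|\le k$ and $j\notin C$ there is a linear differential operator $L_{C,j}$ on $M$, of order at most $r$ and with smooth coefficients, such that
$$(\partial_jF)|_M=L_{C,j}(F|_M)\tag{A.2}$$
for every sum $F$ of smooth functions $f_A$ with $A\supseteq C$ and $|A|\le k$.

For $|C|=k$, take $L_{C,j}=0$. For $|C|<k$ and $k\ge2$, apply Lemma A.1 with $x_C$ fixed and divide by $P$. For $k=1$ and $C=\emptyset$, use (3.2) for $j=3$, and then $\partial_jF=\partial_ju-g^3_j\,\partial_3F$ for the other $j$.

### A.3 Matching Marginals on the Crossing Set

Let $\sigma$ be the surface measure on $M$ divided by $|\nabla\Delta|$. In a chart over $x_{-j}$ it equals $dx_{-j}/|\partial_j\Delta|$. For $|C|\le k$, let $\sigma_z$ be the analogous measure on the slice $M\cap\{x_C=z\}$, so that $\sigma=\int\sigma_z\,dz$.

We use the following fact repeatedly. If $\psi\in C_c^\infty(M)$ and $A\ne[d]$, the $A$-marginal of $\psi\sigma$ has a smooth, compactly supported density. For fixed support, its $C^u$ norm is $\lesssim\|\psi\|_{C^u}$. For $C\subseteq A$, its restriction to $x_C=z$ is the density of the $(A\setminus C)$-marginal of $\psi\sigma_z$. To see this, take a partition of unity and charts over $x_{-j}$ with $j\notin A$, and integrate out the remaining coordinates.

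**Lemma A.2.** *Let Assumptions 3.3 and 3.5 hold, and put $\nu=rk^2$. Fix $C$ with $|C|\le k$ and a box $Q$. There is a compact $M'\subset M$ with the following property. For every smooth $\varphi$ supported in $Q$, there is a smooth $\psi$ supported in $M'$ such that $\varphi\,dx$ and $\psi\sigma$ have the same $A$-marginal whenever $A\supseteq C$ and $|A|\le k$. Moreover, $\|\psi\|_{C^u}\lesssim\|\varphi\|_{C^{u+\nu}}$ for each $u$.*

*Proof.* For $l=|C|,\dots,k$ we construct $\psi_l$ such that $\mu_l=\varphi\,dx-\psi_l\sigma$ has zero $A$-marginal whenever $A\supseteq C$ and $|A|\le l$. Start from $\psi_{|C|-1}=0$.

Given $\psi_{l-1}$, take a box $R$ that contains the support of $\mu_{l-1}$ and does not depend on $\varphi$. Fix $A\supseteq C$ with $|A|=l$. Let $m_A$ be the density of the $A$-marginal of $\mu_{l-1}$. Put $E=A\setminus C$ and $\partial_E=\prod_{j\in E}\partial_j$.

By induction, $\int m_A\,dx_j=0$ for every $j\in E$. The iterated primitive $\chi_A$ of $m_A$ in the variables $x_E$ is therefore smooth, is supported in $R_A$, and satisfies $\partial_E\chi_A=m_A$.

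By Assumption 3.5, every point of $R_A$ is the projection of a point of $M$. A finite sum of nonnegative bump functions on $M$ thus has an $A$-marginal that is positive on $R_A$. Multiplying by a smooth function of $x_A$, we obtain $\zeta_A\in C_c^\infty(M)$ such that the $A$-marginal of $\zeta_A\sigma$ equals $1$ on $R_A$.

The class of functions in (A.2) is closed under differentiation. Hence $(\partial_EF)|_M=L_E(F|_M)$, where $L_E$ is a product of the operators $L_{C,j}$, $j\in E$. With $L_E^*$ its adjoint with respect to $\sigma$, set $\psi_A=(-1)^{|E|}L_E^*(\chi_A\zeta_A)$. For $F$ in that class,
$$\int F\psi_A\,d\sigma=(-1)^{|E|}\int(\partial_EF)\,\chi_A\zeta_A\,d\sigma.$$

If $F=f(x_A)$, the right side equals $(-1)^{|E|}\int(\partial_Ef)\chi_A\,dx_A=\int fm_A\,dx_A$. If $F=f(x_{A'})$ with $A'\supseteq C$, $|A'|\le l$ and $A'\ne A$, then some $j\in E$ lies outside $A'$, and the right side is zero.

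So $\psi_l=\psi_{l-1}+\sum_A\psi_A$ has the required property. At most $k$ steps have $E\ne\emptyset$, and each of them loses at most $rk$ derivatives. ∎

### A.4 Proof of Theorem 3.1

Let $F\in\mathcal N_k$ and $\varphi\in C_c^\infty(\mathcal X)$. Take $\psi$ from Lemma A.2 with $C=\emptyset$. Since the marginals agree, for every $t\in\mathbb R^d$,
$$\int F(x+t)\varphi(x)\,dx=\int F(x+t)\psi(x)\,d\sigma(x).$$
Average over $t\in[-h,h]^d$. For $x$ in the support of $\psi$ and small $h$, we have $|F(x+t)|\lesssim|\Delta(x+t)|\lesssim h$ for almost every such $t$. The right side is therefore $O(h)$, while the left side tends to $\int F\varphi$ as $h\to0$. So $\int F\varphi=0$ for all $\varphi$, and $F=0$ almost everywhere. ∎

### A.5 Proof of Theorem 3.2

Let $\mathcal P$ be the space of polynomials of degree less than $(k+1)(r+1)$. The *$r$-jet* of a function at a point is the vector of its derivatives of orders $0$ to $r$.

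The $r$-jets of $\gamma\in\mathcal P$ at distinct points $p_0,\dots,p_k$ can be prescribed freely. Indeed, choose affine functions $\ell_{ij}$ that vanish at $p_j$ but not at $p_i$. Multiplying $\prod_{j\ne i}\ell_{ij}^{r+1}$ by a polynomial of degree at most $r$ gives any jet at $p_i$ and zero jets at the other points. Since $w>0$, the jets of $\Delta_0+w\gamma$ can also be prescribed freely.

Fix $A$ with $|A|=k$. Fix pairwise disjoint open segments $\Gamma_0,\dots,\Gamma_k$ in $\mathcal X_{A^c}$ with rational endpoints. Consider the map on $\mathcal P\times\mathcal X_A\times\prod_i\Gamma_i$ that sends $(\gamma,z,y_0,\dots,y_k)$ to the $r$-jets of $\Delta_0+w\gamma$ at the points $(z,y_i)$. By the previous paragraph it is a submersion.

The polynomial $K$ is nonzero and does not involve the value of $\Delta$. The jets with $\Delta=K=0$ therefore form a real algebraic set of codimension at least two. Such a set is a finite union of smooth manifolds of codimension at least two (Whitney, 1957). Hence the set on which $\Delta=K=0$ at all $k+1$ points is a finite union of manifolds of dimension at most
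$$\dim\mathcal P+k+(k+1)-2(k+1)=\dim\mathcal P-1.$$
Its projection on $\mathcal P$ is a null set. Remove these null sets for the countably many choices of $A$ and segments.

For any remaining $\gamma$, suppose $\Delta(z,\cdot)$ takes both signs. It is then positive on one open ball and negative on another. Since $d-k\ge2$, we can join the balls by $k+1$ disjoint segments with rational endpoints. Each segment contains a zero of $\Delta(z,\cdot)$, and $K$ cannot vanish at all of these zeros. ∎

### A.6 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* At each $x$, mix the two classifications of respondents that attain $\theta_L(x)$ and $\theta_U(x)$, breaking ties at random. Fill in unobserved outcomes arbitrarily. This preserves the observed distribution and Assumptions 3.1 and 3.2. By varying the mixing probability with $x$, it realizes every measurable function between $\theta_L$ and $\theta_U$.

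If $\theta$ is interior and $|F|\lesssim|\Delta|$, then $\theta+tF$ is such a function for small $t$. It remains to find a nonzero $F$ in the model with $|F|\lesssim|\Delta|$. Take $F=\mathbb 1_O(x_A)$ in (i), $F=\tanh x_j-\tanh g(x_{-j})$ in (ii), and $F=\ell$ in (iii). ∎

*Proof of Theorem 3.4.* Let $F=\sum_jf_j(x_j)\in\mathcal N_1$. Fix $j$ and a value of $x_j$. Near a crossing with this value and nonzero first derivatives, write $\{\Delta=0\}$ as $x_j=g(y)$, where $y=x_{-j}$.

For almost every small $t$, $|F(y,g(y)+t)|\lesssim|t|$ for almost every $y$. Since $\nabla g\ne0$, we have $f_j(g+t)\to f_j(g)$ locally in $L^1$ as $t\to0$. Hence
$$\sum_{i\ne j}f_i(y_i)+f_j(g(y))=0\quad\text{a.e.}$$

Differentiate in the sense of distributions in two different coordinates $i,i'\ne j$. This gives
$$f_j''(g)+\frac{g_{ii'}}{g_ig_{i'}}f_j'(g)=0.$$
Use $g$ as one local coordinate and integrate the others against a test function with integral one. We obtain $f_j''+bf_j'=0$ locally, with $b$ smooth.

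So $f_j$ has a smooth version, and locally $f_j'$ vanishes either everywhere or nowhere. The same then holds on the whole interval $\mathcal X_j$, because it is connected.

The smooth version of $F$ vanishes on $\{\Delta=0\}$. Fix a crossing $p$ with nonzero first derivatives. Then $\nabla F(p)=\lambda\nabla\Delta(p)$ for some $\lambda$. If $\lambda=0$, every $f_j'$ vanishes identically, and $F=0$. The linear map $F\mapsto\lambda$ is thus injective, and $\dim\mathcal N_1\le1$. ∎

## Appendix B Large Sample Properties and Lemmas

### B.1 Preliminaries

In Sections B.1–B.3, Assumptions 3.3 and 3.5 hold. The symbol $M'$ denotes a compact subset of $M$, which may be enlarged finitely many times. We write $\|\cdot\|_Q$ and $\|\cdot\|_{M'}$ for the norms of $L^2(Q)$ and $L^2(M',\sigma)$. Put
$$I_CF(z)=\int_{M'\cap\{x_C=z\}}|F|\,d\sigma_z.$$

Let $\rho=\prod_j\rho_j(x_j)$ be a smooth probability density with compact support in $\mathcal X$. Let $E^j$ integrate $x_j$ against $\rho_j$, and let $E_A=\prod_{j\notin A}E^j$. Expand the identity operator as $\prod_j(E^j+(1-E^j))$. Terms with more than $k$ factors $1-E^j$ annihilate $V_k$. Hence there are constants $c_A$ such that, at every point,
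$$F=\sum_{|A|\le k}c_AE_AF\qquad(F\in V_k).\tag{B.1}$$

We need Lemma A.2 on slices. Let $\varphi$ be smooth and supported in $Q_{C^c}$. Multiply it by a fixed cutoff in $x_C$ that equals one on $Q_C$, and apply the lemma on a larger box. Let $\mu$ be the difference of the two measures in the lemma, and let $m_A$ denote its marginal densities.

For $z\in Q_C$ and $A\cup C\ne[d]$, the $(A\setminus C)$-marginal of $\varphi\,dy-\psi\sigma_z$ has density $m_{A\cup C}(z,\cdot)$. This density vanishes if $A\supseteq C$ and $|A|\le k$. In particular,
$$\Big|\int F(z,y)\varphi(y)\,dy\Big|\lesssim\|\varphi\|_{C^\nu}\,I_CF(z)\qquad(F\in V_k^C,\ z\in Q_C).\tag{B.2}$$

### B.2 Auxiliary Results

**Lemma B.1.** *Let $k<d/2$. For every box $Q$ there is a compact $M'\subset M$ such that*
$$|F(x)|\lesssim\sum_{|C|\le k}I_CF(x_C)\qquad(F\in V_k,\ x\in Q).$$

*Proof.* We show by induction on $|C|\le k$ that for every box $Q$ there are $M'$ and $u$ with
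$$\Big|\int F(z,y)\varphi(y)\,dy\Big|\lesssim\|\varphi\|_{C^u}\sum_{C'\subseteq C}I_{C'}F(z_{C'})\tag{B.3}$$
for all $F\in V_k$, all $z\in Q_C$ and all smooth $\varphi$ supported in $Q_{C^c}$.

Take $\psi$ as in Section B.1. Since $|A\cup C|\le2k<d$, identity (B.1) gives
$$\int F(z,y)\varphi(y)\,dy-\int F\psi\,d\sigma_z=\sum_{A\not\supseteq C,\ |A|\le k}c_A\int E_AF(z_{A\cap C},y_{A\setminus C})\,m_{A\cup C}(z,y_{A\setminus C})\,dy_{A\setminus C}.$$
The integral against $\psi\sigma_z$ is $\lesssim\|\varphi\|_{C^\nu}I_CF(z)$. The sum is empty if $C=\emptyset$.

Otherwise, put $C'=A\cap C\subsetneq C$. The term for $A$ equals $\int F(z_{C'},y)\varphi'(y)\,dy$, where
$$\varphi'(y)=c_A\,m_{A\cup C}(z,y_{A\setminus C})\prod_{j\notin A}\rho_j(y_j).$$
The function $\varphi'$ is supported in a fixed box, and $\|\varphi'\|_{C^u}\lesssim\|\varphi\|_{C^{u+\nu}}$ uniformly in $z$. The induction hypothesis for $C'$ bounds this term, which proves (B.3).

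Finally, apply (B.3) to each term $E_AF(x_A)$ of (B.1). ∎

For $k\ge d/2$, two index sets can cover $[d]$, and $m_{A\cup C}$ no longer exists. We use instead the following result of Hörmander (1973, Theorem 1.1). Let $b\in C_c^\infty(\mathbb R^2\times\mathbb R^2)$. Let $\Phi$ be real and smooth, with $\det(\partial^2\Phi/\partial v\,\partial y)\ne0$ on the support of $b$. Then, for $\lambda\ge1$, the operator
$$f\mapsto\int e^{\mathrm i\lambda\Phi(v,y)}b(v,y)f(y)\,dy$$
has norm at most $c\lambda^{-1}$ on $L^2(\mathbb R^2)$. The constant depends only on the support, a lower bound on the determinant, and bounds on finitely many derivatives of $b$ and $\Phi$.

**Lemma B.2.** *Let $d/2\le k\le d-2$. For every compact $M_1\subset M$ there are a compact $M'\subset M$ and a box $Q'$ such that, for all small $t\in\mathbb R^d$ and all $F\in V_k$,*
$$\|F(\cdot+t)\|_{M_1}\lesssim\|F\|_{M'}+|t|^{1/8}\|F\|_{Q'}.$$

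*Proof.* Take $\zeta\in C_c^\infty(M)$ with $\mathbb 1_{M_1}\le\zeta\le1$, and let $M'$ be its support. Let $Q'$ contain the support of $\rho$ and a neighborhood of $M'$. By (B.1), $F=\sum f_A$ on $Q'$, where $f_A$ vanishes outside $Q'_A$ and $\|f_A\|_2\lesssim\|F\|_{Q'}$. After expanding $F^2$, it suffices to show that
$$H(t)=\int(f_Af_{A'})(x+t)\,\zeta(x)\,d\sigma(x)$$
satisfies $|H(t)-H(0)|\lesssim|t|^{1/4}\|f_A\|_2\|f_{A'}\|_2$.

By a partition of unity, assume that $\zeta$ is supported in a small patch, which is a graph in every coordinate direction. Write it as $x_i=g(x_{-i})$. A change of variables gives
$$H(t)=\int(f_Af_{A'})\big(g_t(x_{-i}),x_{-i}\big)\,b_t(x_{-i})\,dx_{-i}.$$
Here $g_t=g(\cdot-t_{-i})+t_i$ and $b_t=b(\cdot-t_{-i})$, with $b$ smooth and compactly supported.

If $A\cup A'\ne[d]$, choose $i\notin A\cup A'$. Then only $b_t$ depends on $t$, and the Cauchy–Schwarz inequality gives the claim.

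Otherwise, the complements of $A$ and $A'$ are disjoint, and each has at least two elements. Choose distinct $i,i'\notin A'$ and distinct $j,j'\notin A$. Freeze all other coordinates, and put $y=x_{i'}$ and $v=(x_j,x_{j'})$. Then $f_A$ is a function $f(x_i,y)$, and $f_{A'}$ is a function of $v$. The integral over $(y,v)$ is the inner product of $f_{A'}$ with
$$R_tf(v)=\int f(g_t(y,v),y)\,b_t(y,v)\,dy.$$
By Cauchy–Schwarz in the frozen coordinates, it is enough to prove $\|R_t-R_0\|_{L^2\to L^2}\lesssim|t|^{1/4}$, uniformly in those coordinates. Each $R_t$ is bounded because $\partial_jg\ne0$, so we may take $f$ to be a Schwartz function.

Let $\hat f$ be the Fourier transform of $f$ in its first argument. Let $f_\lambda$ be the part of $f$ with frequencies of absolute value in $(\lambda,2\lambda]$. Then
$$R_tf_\lambda(v)=\frac{\lambda}{2\pi}\iint_{1<|\xi|\le2}e^{\mathrm i\lambda\xi g_t(y,v)}\,\hat f(\lambda\xi,y)\,b_t(y,v)\,d\xi\,dy.$$
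The mixed Hessian of the phase $\xi g_t$ in $v$ and $(\xi,y)$ has determinant $\xi$ times the factor (A.1), which is nonzero on $M$. Insert a smooth cutoff in $\xi$ and apply Hörmander's bound. This gives
$$\|R_tf_\lambda\|_2\lesssim\lambda\cdot\lambda^{-1}\cdot\lambda^{-1/2}\|f\|_2.$$
Summing over dyadic $\lambda$, the frequencies above $\lambda_0\ge1$ contribute $\lesssim\lambda_0^{-1/2}\|f\|_2$ to each of $R_tf$ and $R_0f$.

By Cauchy–Schwarz in the frequency, the remaining part of $f$ and its derivative in the first argument are pointwise $\lesssim\lambda_0^{3/2}\|f(\cdot,y)\|_2$. Since $|g_t-g_0|+|b_t-b_0|\lesssim|t|$, this part contributes $\lesssim|t|\lambda_0^{3/2}\|f\|_2$ to $(R_t-R_0)f$. Take $\lambda_0=|t|^{-1/2}$. ∎

**Lemma B.3.** *Let $d/2\le k\le d-2$. For every box $Q$ and every $a>0$ there are a compact $M'\subset M$ and a box $Q'$ such that*
$$\|F\|_Q\lesssim h^{-a}\|F\|_{M'}+h\|F\|_{Q'}\qquad(F\in V_k,\ 0<h\le1).$$

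*Proof.* We first prove the following by downward induction on $|C|$. There is an exponent $N$, depending only on $(d,k,|C|)$, such that for every box $Q$ there are $M'$ and $Q'$ with
$$\|F\|_Q\lesssim\eta^{-N}\|F\|_{M'}+\eta\|F\|_{Q'}\qquad(F\in V_k^C,\ 0<\eta\le1).\tag{B.4}$$
This is trivial for $|C|=k+1$. Suppose it holds with exponent $N$ for sets of size $|C|+1$, and let $F\in V_k^C$.

For $j\notin C$, the difference $G=F(\cdot+te_j)-F$ belongs to $V_k^{C\cup\{j\}}$. Let $Q_1$ be a box containing a neighborhood of $Q$. The induction hypothesis and Lemma B.2 give, for small $t$,
$$\|G\|_{Q_1}\lesssim\eta^{-N}\big(\|F\|_{M'}+|t|^{1/8}\|F\|_{Q'}\big)+\eta\|F\|_{Q'}.$$
Put $b=b_0\eta^{8(N+1)}$, with $b_0$ a small constant. For $|t|\le b$, the right side is $\lesssim\eta^{-N}\|F\|_{M'}+\eta\|F\|_{Q'}$.

Let $F_b$ be the convolution of $F$, in the variables $x_{C^c}$, with a smooth probability density rescaled to $[-b,b]^{C^c}$. Shifting one coordinate at a time shows that $\|F-F_b\|_Q$ obeys the same bound.

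By (B.2), $|F_b(x)|\lesssim b^{-d-\nu}I_CF(x_C)$ on $Q$. The Cauchy–Schwarz inequality then gives $\|F_b\|_Q\lesssim b^{-d-\nu}\|F\|_{M'}$. This proves (B.4) for $C$, with exponent $8(N+1)(d+\nu)$.

Now take $C=\emptyset$ and apply (B.4) again to the term $\|F\|_{Q'}$, for a total of $l$ applications. The exponent $N$ does not depend on the box, so
$$\|F\|_Q\lesssim\eta^{-N}\|F\|_{M'}+\eta^l\|F\|_{Q'}$$
for larger $M'$ and $Q'$. Choose $l\ge N/a$ and $\eta=h^{1/l}$. ∎

### B.3 Proof of Theorem 4.1

Apply Lemma B.1 in case (i), and Lemma B.3 in case (ii), to a box containing a neighborhood of $Q$. Let $q_h$ be the density of the convolution of $\sigma|_{M'}$ with the uniform distribution on $[-h,h]^d$. For small $h$ it has three properties:

- It is supported in a fixed box, and $|\Delta|\lesssim h$ on its support.
- It satisfies $q_h\lesssim1/h$, because a cube of side $2h$ has $\sigma|_{M'}$-measure $O(h^{d-1})$.
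- Its $C$-marginals, $|C|\le k$, are bounded uniformly in $h$, because those of $\sigma|_{M'}$ are bounded.

*(i)* Apply Lemma B.1 to $F(\cdot+t)$ at the point $x-t$. Integrate against $\varphi(x)\,dx$ and average over $t\in[-h,h]^d$. With $\varphi_C$ the $C$-marginal of $\varphi$, this gives
$$\Big|\int F\varphi\Big|\le\int|F|\,\Psi,\qquad\Psi=c\,q_h\sum_{|C|\le k}\varphi_C.$$
By the Hahn–Banach theorem in $L^1(\Psi\,dx)$, there is a function $\omega$ with $|\omega|\le\Psi$ and $\int F\omega=\int F\varphi$ on $V_k$. The norm bounds follow from
$$\int\varphi_Cq_h\lesssim1,\qquad\int(\varphi_Cq_h)^2\lesssim h^{-1}\|\varphi_C\|_2^2\lesssim h^{-1}\|\varphi\|_2^2.$$

*(ii)* Apply Lemma B.3 to $F(\cdot+t)$, square, and average over $t$. After enlarging $Q'$,
$$\Big|\int F\varphi\Big|\lesssim\|\varphi\|_2\big(h^{-a}\|F\|_{L^2(q_h)}+h\|F\|_{Q'}\big).$$
The Hahn–Banach theorem in $L^2(q_h)\oplus L^2(Q')$ gives functions $w_1,w_2$ such that
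$$\int F\varphi=\int Fw_1q_h+\int_{Q'}Fw_2\qquad(F\in V_k),$$
with $\|w_1\|_{L^2(q_h)}\lesssim h^{-a}\|\varphi\|_2$ and $\|w_2\|_{Q'}\lesssim h\|\varphi\|_2$. Take $\omega=w_1q_h$. The stated bounds follow from $\int q_h\lesssim1$ and $q_h\lesssim1/h$. ∎

### B.4 Proof of Theorem 4.2

Condition on a first-stage sample for which the bound in A.3 holds. The complementary event costs at most $\varepsilon_n$ in coverage and $2\varepsilon_n$ in expected length.

*Coverage.* If $N_B=0$ there is nothing to prove. Otherwise,
$$\hat\theta_B-\theta_B=\sum_i\hat w_i\big(T_i-\tau(X_i)\big)+\sum_i\hat w_i(\tau-\theta)(X_i)+\sum_i(\hat w_i-v_i)\theta(X_i)+\sum_iv_i\big(\theta(X_i)-\theta_B\big).$$

The weights are functions of $(X_i,S_i)_{i\le n}$. Given these variables, the respondents' $T_i$ are independent, have means $\tau(X_i)$, and lie in $[-1/\underline e,1/\underline e]$. By Hoeffding's inequality, the first sum exceeds $c_\alpha\|\hat w\|_2/\underline e$ in absolute value with probability at most $\alpha/2$.

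The second sum is bounded by the second term of $J(\hat w)$, by (3.1). The third sum is bounded by the third term of $J(\hat w)$, by the reproducing property.

The fourth sum is at most
$$\frac1{\underline sN_B}\Big(\Big|\sum_{X_i\in B}s_\wedge(X_i)\big(\theta(X_i)-\theta_B\big)\Big|+2\delta_nN_B\Big)\tag{B.5}$$
in absolute value. Given which $X_i$ lie in $B$, the summands are independent, have mean zero, and lie in an interval of length two. Their sum exceeds $c_\alpha\sqrt{N_B}$ in absolute value with probability at most $\alpha/2$. This proves (i).

*Length.* Let $\varphi=\mathbb 1_Bs_\wedge p_X/E[\mathbb 1_B(X)s_\wedge(X)]$, so that $\|\varphi\|_2^2\lesssim1/P(B)$. Take $\omega$ from Theorem 4.1 and define
$$w_i^\circ=\frac{S_i\,\omega(X_i)}{n\,p_X(X_i)\,\bar s(X_i)}.$$
These weights are feasible for large $n$, so $J(\hat w)\le J(w^\circ)$. They satisfy
$$E\|w^\circ\|_2^2\lesssim\|\omega\|_2^2/n,\qquad E\sum_i|w_i^\circ|=\|\omega\|_1.$$
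Where $w_i^\circ\ne0$, we have $|\hat\Delta(X_i)|+2\delta_n\lesssim h+\delta_n$.

Write $\mu_\omega=\int\kappa(x,\cdot)\omega(x)\,dx$, and define $\mu_\varphi$ in the same way. The sum $\sum_iw_i^\circ\kappa(X_i,\cdot)$ has mean $\mu_\omega$ and variance at most $E\|w^\circ\|_2^2$ in $\mathcal H$.

Repeat (B.5) with $\kappa(X_i,\cdot)-\mu_\varphi$ in place of $\theta(X_i)-\theta_B$, and take second moments. Since $N_B$ is binomial, this gives
$$E\Big[\mathbb 1\{N_B>0\}\Big\|\sum_iv_i\kappa(X_i,\cdot)-\mu_\varphi\Big\|_{\mathcal H}\Big]\lesssim(nP(B))^{-1/2}+\delta_n.$$
Also $P(N_B=0)\le e^{-nP(B)}$. Altogether,
$$E|CI_B|\lesssim n^{-1/2}\|\omega\|_2+(h+\delta_n)\|\omega\|_1+\|\mu_\omega-\mu_\varphi\|_{\mathcal H}+(nP(B))^{-1/2}+\delta_n.$$

If $k<d/2$, then $\mu_\omega=\mu_\varphi$ because $\mathcal H\subseteq V_k$. Taking $h=(nP(B))^{-1/3}$ proves (ii) when this value is at most $\min(h_0,1)$. Otherwise (ii) follows from $|CI_B|\le2$.

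If $k\ge d/2$ and $B$ is fixed, then $\|\mu_\omega-\mu_\varphi\|_{\mathcal H}\lesssim h$, because the unit ball of $\mathcal H$ is uniformly bounded by one. Taking $h=n^{-1/3}$ proves (iii). ∎

### B.5 Proof of Theorem 4.3

Under $P_0$, let both potential outcomes be fair coin flips, independent of everything else, so that $\theta=0$. Let $0<\epsilon\le\min\{1/4,\Lambda/\|\beta\|_{\mathcal H}\}$. Define $P_1$ by changing only the following success probabilities.

- Where $\Delta\ge0$, always-takers have $P(Y(1)=1)=1/2+\epsilon\beta$. If also $\Delta\ge2\epsilon$, units observed only under treatment have $P(Y(1)=1)=1/2-\epsilon\beta s_\wedge/\Delta$.
- Where $\Delta<0$, always-takers have $P(Y(0)=1)=1/2-\epsilon\beta$. If also $\Delta\le-2\epsilon$, units observed only under control have $P(Y(0)=1)=1/2+\epsilon\beta s_\wedge/|\Delta|$.

All of these numbers lie in $[0,1]$. Under $P_1$ the effect is $\epsilon\beta$, so A.2 holds and $\theta_B=\epsilon$.

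Where $|\Delta|\ge2\epsilon$, the two changes cancel in the observed distribution. Elsewhere, a respondent's success probability differs from $1/2$ by at most $\epsilon\beta$. Bounding the Kullback–Leibler divergence of one observation by the chi-square divergence gives
$$KL(P_1,P_0)\le4\epsilon^2P\big(\beta(X)>0,\ |\Delta(X)|\le2\epsilon\big)\le8c_0P(B)\epsilon^3.$$
By Pinsker's inequality, the total variation distance between the two samples is at most $(4c_0nP(B)\epsilon^3)^{1/2}$.

Take the largest admissible $\epsilon$ for which this is at most $(1-2\alpha)/2$. Under $P_0$, a valid interval then contains both $0$ and $\epsilon$ with probability at least $(1-2\alpha)/2$. Its expected length is therefore at least $\epsilon(1-2\alpha)/2$, which is the stated bound. ∎
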